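\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\def\RR{\mathbb{R}}
\def\TT{\mathcal{T}}
\def\HH{\mathcal{H}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\title{\bf\large The order of uniform approximation by shallow neural networks on Euclidean spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how fast shallow neural networks can converge uniformly on the whole of $\RR^n$, $n\ge2$. With $N$ neurons and a ReLU, LeakyReLU, ELU, Softplus, logistic or tanh activation function, the best error for every nonzero Schwartz function has the exact order $N^{-n/(2n-2)}$. The lower bound holds for every nonzero square integrable target and every activation function, with no restriction on the weights. For compactly supported H\"older functions of smoothness $s$, the optimal exponent of ReLU networks is $\min\{s/n,\,n/(2n-2)\}$. Finally, two ReLU neurons in a second hidden layer remove this saturation.
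\end{abstract}

\section{Introduction}
By Cybenko's theorem \cite{Cybenko}, one hidden layer of sigmoidal neurons suffices to approximate a continuous function uniformly on a cube. Ito \cite{Ito} and van Nuland \cite{vN} showed that the cube can be replaced by $\RR^n$ if the target vanishes at infinity. This is surprising for $n\ge2$, because Wang and Qu \cite{WQ} proved that, for the usual activation functions, no nonzero shallow network lies in $L^p(\RR^n)$, $p<\infty$ (see also \cite[Section 7]{Pinkus}). A neuron is constant along hyperplanes, and neurons with other directions cannot cancel it at infinity. The density theorems leave open how many neurons are needed to make all these remainders uniformly small.

In this paper, we answer this question. Let $n\ge2$, let $E_N(f)$ be the best uniform error on $\RR^n$ with $N$ neurons, and put
\[
\alpha=\frac{n}{2(n-1)}=\frac12+\frac1{2(n-1)}.
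\]
For each nonzero Schwartz function, we prove that $E_N(f)\asymp N^{-\alpha}$, with no logarithmic factor (Theorem \ref{exact}). So accuracy $\epsilon$ requires a width of the exact order $\epsilon^{-2+2/n}$, even for the Gaussian. No nonzero square integrable function can be approximated faster, whatever the activation function (Theorem \ref{lower}). For compactly supported targets of H\"older smoothness $s<n\alpha$, we obtain the rate $N^{-s/n}$ that is known on bounded domains, and for $s>n\alpha$ we obtain $N^{-\alpha}$ (Theorem \ref{upper}). For targets that merely vanish at infinity, the fastest possible order is $N^{-1}$ (Proposition \ref{czero}, Example \ref{curve}).

Earlier rates concern mostly bounded domains. There, smooth sigmoidal networks approximate smooth functions faster than any power of $N$ \cite{Mhaskar}, and ReLU networks attain $N^{-s/n}$ up to $s=(n+3)/2$ \cite{YZ}, \cite{MSX}. On unbounded domains, rates are known in weighted norms \cite{NS}. For the unweighted uniform norm, the best general bound that we can extract from the literature is $N^{-1/2-1/(2n)}$: a smooth decaying function is an integral of indicators of half-spaces \cite{KKV}, and Matou\v sek's discrepancy theorem \cite{Mat95} applies as in \cite{MaSX}. Table \ref{tab} compares these results with ours.

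\begin{table}[h]
\caption{Uniform error of shallow networks with $N$ neurons ($n\ge2$)}\label{tab}
\begin{center}\small
\begin{tabular}{lllll}
Domain & Activation & Target & Error & Reference\\
\midrule
Cube & logistic & $C^\infty$ & $O(N^{-k})$ for all $k$ & \cite{Mhaskar}\\
Ball & ReLU & $H^{(n+3)/2}$ & $O(N^{-1/2-3/(2n)})$ & \cite{MSX}\\
$\RR^n$ & sigmoid, ReLU, etc. & $C_0$ & $o(1)$ & \cite{Ito}, \cite{vN}\\
$\RR^n$ & threshold & Schwartz & $O(N^{-1/2-1/(2n)})$ & \cite{KKV}, \cite{Mat95}\\
$\RR^n$ & logistic, ReLU, etc. & nonzero Schwartz & $\asymp N^{-\alpha}$ & This paper\\
$\RR^n$ & logistic, ReLU, etc. & $C^s_c$, $s\ne n\alpha$ & $O(N^{-\min\{s/n,\alpha\}})$ & This paper\\
$\RR^n$ & any & nonzero $L^2$ & $\ge cN^{-\alpha}$ & This paper\\
$\RR^n$ & any & nonzero $C_0$ & $\ge cN^{-1}$ & This paper
\end{tabular}
\end{center}
\end{table}

Our lower bounds quantify two ideas of \cite{WQ}: following a network to infinity along the hyperplanes on which its neurons are constant, and the fact that the Fourier transform of a nonzero $L^2$ function cannot be supported on a null set. Thickening the Fourier support of a network to tubes is an idea of Eldan and Shamir \cite{ES}. Related lower bounds for radial functions in $L^2$ of a ball are in \cite{KLM}. For the upper bounds, we thin a measure by repeated partial colorings, as Matou\v sek \cite{Mat96} and Siegel \cite{Siegel} did for zonoids and for networks on a ball. The new ingredient is a multiscale covering of all of $\RR^n$, with error envelopes whose norms are preserved exactly during the thinning. Both arguments identify $|x|\asymp N^{1/(n-1)}$ as the critical distance.

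Notations: $\ip{\cdot}{\cdot}$ is the dot product; $\sigma$ is the uniform probability measure on the sphere $S^{n-1}$; $\lambda_n$ is Lebesgue measure; $I_A$ is the indicator of $A$; $\widehat f(\xi)=\int f(x)e^{-2\pi i\ip{x}{\xi}}dx$; $C_0$ is the space of continuous functions vanishing at infinity; $H^s$ is the $L^2$ Sobolev space; $\|\cdot\|_Q$ is the norm of $L^2(Q)$; $\omega(t)=1+|t|$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $n$, the activation function and the smoothness $s$.

\section{Neural networks}
\paragraph{Activation functions}
We call a continuous function $\phi:\RR\to\RR$ \emph{admissible} if its distributional second derivative is a nonzero signed measure with $\int e^{c|t|}\,d|\phi''|(t)<\infty$ for some $c>0$.

\begin{example}
For ReLU and LeakyReLU, $\phi''$ is a point mass. For Softplus, GELU, tanh and the logistic function, it is an exponentially decaying function. For ELU it is a combination of the two. All these functions are admissible.
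\end{example}

Let $G(t)=\max\{1-|t|,0\}$. For admissible $\phi$, the Fourier transform of $\phi''*G$ is real analytic and not identically zero, so it has no zero in some punctured neighborhood of $0$. Hence we can fix $a>0$ so large that the network with three neurons
\[
\psi(t)=(\phi''*G)(at)=\phi(at+1)-2\phi(at)+\phi(at-1)
\]
satisfies $\widehat\psi(\tau)\ne0$ for $0<|\tau|\le2$. The function $\psi$ is Lipschitz. Its right derivative $\psi'$ and the measure $\beta=|\psi''|$ satisfy
\begin{equation}\label{psi}
|\psi(t)|+|\psi'(t)|\le Ce^{-c|t|},\qquad \int\omega^4\,d\beta<\infty.
\end{equation}

\paragraph{Approximation errors}
For an integer $N\ge0$, put
\[
E_N(f)=\inf_{t_i,b_i\in\RR,\ y_i\in\RR^n}\Big\|f-\sum_{i=1}^Nt_i\,\phi(\ip{y_i}{\cdot}-b_i)\Big\|_{L^\infty(\RR^n)},
\qquad \|f\|_*=\sup_{N\ge0}(N+1)^\alpha E_N(f).
\]
Both quantities are invariant under translations and dilations of $\RR^n$.

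\begin{lemma}\label{sum}
Let $\gamma=1/(1+\alpha)$. If $f=\sum_kf_k$ converges uniformly, then $\|f\|_*^\gamma\le\sum_k\|f_k\|_*^\gamma$.
\end{lemma}
\begin{proof}
Omit the zero terms, and assume that $S=\sum_k\|f_k\|_*^\gamma$ is finite. Let $p_k=\|f_k\|_*^\gamma/S$, and give $N_k=\lceil(N+1)p_k\rceil-1$ neurons to $f_k$. Then $\sum_kN_k\le N$, and
$E_N(f)\le\sum_k\|f_k\|_*((N+1)p_k)^{-\alpha}=S^{1+\alpha}(N+1)^{-\alpha}$.
\end{proof}

\paragraph{H\"older classes}
For $s>0$, let $k=\lceil s\rceil-1$. The class $\HH^s$ consists of the functions $f\in C^k(\RR^n)$ supported in the closed unit ball whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are H\"older continuous with exponent $s-k$ and constant $1$.

\section{Approximation rates}
In this section, $\phi$ is admissible. We first discretize integrals of neurons, and then decompose a smooth target into such integrals.

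\subsection{A sparsification theorem}
We recall three facts.
\begin{enumerate}
\item[(F1)] \emph{Partial coloring} \cite{LM}. Let $v_k\in\RR^M$ and $c_k\ge0$ satisfy $\sum_ke^{-c_k^2/16}\le M/16$. Then some $\chi\in[-1,1]^M$ has at least $M/2$ coordinates equal to $\pm1$ and satisfies $|\ip{\chi}{v_k}|\le c_k|v_k|$ for all $k$. In \cite{LM} the family is finite and the coordinates are arbitrarily close to $\pm1$. Our form, for countable families, follows by compactness.
\item[(F2)] \emph{Richter's theorem} (see \cite{BT}). Let $\mu$ be a finite positive measure and $W$ a finite dimensional space of bounded measurable functions. Some positive measure $Q$ with at most $\dim W$ atoms \emph{agrees with $\mu$ on $W$}, that is, $\int g\,dQ=\int g\,d\mu$ for all $g\in W$.
\item[(F3)] \emph{Covering numbers} \cite{Haussler}, \cite[Theorems 2.6.4 and 2.6.7]{VW}. Let $0<\eta<1$ and let $Q$ be a probability measure. A class of sets of VC dimension at most $d$ has an $\eta$-net in $L^1(Q)$ with at most $C_d\eta^{-d}$ members. If functions bounded in absolute value by $H\in L^2(Q)$ have subgraphs forming such a class, they can be covered by $C_d\eta^{-2d}$ balls of radius $\eta\|H\|_Q$ in $L^2(Q)$.
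\end{enumerate}

We equip $S^{n-1}\times\RR$ with the measure $d\sigma(y)\,db$, and define
\[
g_x(y,b)=\psi(\ip{y}{x}-b),\qquad \TT\rho(x)=\iint g_x(y,b)\rho(y,b)\,d\sigma(y)\,db.
\]
Our upper bounds rest on part (a) of the next theorem. Part (b) is a version of the bound in \cite{Mat95}, and is needed only for targets of low smoothness.

\begin{theorem}\label{sparse}
Let $\Lambda\ge1$, and let $\rho$ be a bounded measurable real function that vanishes for $|b|>\Lambda$. Then
\begin{enumerate}
\item[\rm(a)] $\|\TT\rho\|_*\le C\Lambda^\alpha(\|\rho\|_1\|\rho\|_\infty)^{1/2}$;
\item[\rm(b)] $E_N(\TT\rho)\le C\|\rho\|_1N^{-(n+1)/(2n)}$ for $N\ge1$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first removes a fixed fraction of the atoms of a measure.

\begin{lemma}\label{thin}
Let $Q$ be a positive measure of mass $m$ consisting of $M$ atoms, and let $W$ be a space of functions with $\dim W\le M/64$. Let $\mathcal R$ be a family of functions $e$ with $\|e\|_Q\le\epsilon$. Suppose that for every integer $l\ge1$, $\mathcal R$ is covered by at most $2^{Vl}M/64$ balls of radius $2^{-l}\epsilon$ in $L^2(Q)$. Then there is a positive measure $Q'$, carried by at most $7M/8$ of these atoms, that agrees with $Q$ on $W$ and satisfies
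\[
\sup_{e\in\mathcal R}\Big|\int e\,d(Q'-Q)\Big|\le C_V\,\epsilon\sqrt{m/M}.
\]
\end{lemma}
\begin{proof}
Write $Q=\sum_iw_i\delta_{z_i}$ and $J=\{i:w_i\le2m/M\}$, so that $|J|\ge M/2$. To a function $e$ we attach the vector $v(e)=(w_ie(z_i))_{i\in J}$. It satisfies $|v(e)|\le\sqrt{2m/M}\,\|e\|_Q$.

Let $\mathcal N_0=\{0\}$, and let $\mathcal N_l$ consist of the centers of those covering balls of level $l$ that meet $\mathcal R$. For each $e\in\mathcal N_l$, $l\ge1$, choose a parent $e^-\in\mathcal N_{l-1}$ with $\|e-e^-\|_Q\le3\cdot2^{-l}\epsilon$. We apply (F1) to the vectors attached to a basis of $W$, with constant $0$, and to the vectors $v(e-e^-)$, $e\in\mathcal N_l$, with constant $4\sqrt{(V+1)l}$. This is allowed because
\[
\frac M{64}+\frac M{64}\sum_{l\ge1}2^{Vl}\exp(-(V+1)l)\le\frac M{32}\le\frac{|J|}{16}.
\]
After replacing $\chi$ by $-\chi$ if necessary, at least $|J|/4\ge M/8$ coordinates of $\chi$ equal $-1$. Define $Q'$ by changing $w_i$ to $(1+\chi_i)w_i$ for $i\in J$. Then $\int e\,d(Q'-Q)=\ip{\chi}{v(e)}$, which vanishes on $W$. For a center $e$ of any level, following its parents down to $0$ gives
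\[
|\ip{\chi}{v(e)}|\le\sqrt{2m/M}\sum_{l\ge1}4\sqrt{(V+1)l}\cdot3\cdot2^{-l}\epsilon .
\]
Every member of $\mathcal R$ is a limit of centers in $L^2(Q)$, so it obeys the same bound.
\end{proof}

The second lemma contains the geometry. Let $Z=S^{n-1}\times[-\Lambda,\Lambda]$, with the probability measure $d\nu=d\sigma\,db/(2\Lambda)$.

\begin{lemma}\label{cover}
There is a constant $V$, independent of $\Lambda$, with the following property. For $0<h\le1$, the space $\RR^n$ is a union of at most $C\Lambda h^{1-n}$ sets $P$. Each $P$ comes with a space $U_P$ of bounded Borel functions on $Z$, of dimension at most $n+1$, and a bounded Borel function $H_P$ on $Z$, such that:
\begin{enumerate}
\item[$P1$.] For $x\in P$ we have $g_x=\ell_x+e_x$ with $\ell_x\in U_P$ and $|e_x|\le H_P$.
\item[$P2$.] For each finitely supported positive measure $Q$ on $Z$ and each $l\ge1$, the family $\{e_x:x\in P\}$ is covered by at most $2^{Vl}$ balls of radius $2^{-l}\|H_P\|_Q$ in $L^2(Q)$.
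\item[$P3$.] $\int H_P^2\,d\nu\le Ch$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $u\ne0$, $T>0$ and $|t|\le|u|/4$, we have
\begin{equation}\label{slab}
\sigma\{y:|\ip{y}{u}-t|\le T\}\le CT/|u|.
\end{equation}
This is trivial if $T\ge|u|/4$. Otherwise it holds because a coordinate of $y$ has bounded density on $[-1/2,1/2]$.

\emph{Far points: $\Lambda+|x|\ge1/h$.} Put $r=1/(\Lambda+|x|)\in(0,h]$ and $u=rx$, so that $|u|+\Lambda r=1$. Divide $(0,h]$ into $\lceil\Lambda\rceil$ equal intervals, and divide $S^{n-1}$ into at most $Ch^{1-n}$ sets of diameter at most $h$. We group the far points according to the interval containing $r$ and the set containing the direction of $x$, giving $x=0$ an arbitrary direction.

Fix $x'$ in a group $P$, with parameters $u',r'$, and let $t'=(\ip{y}{u'}-br')/h$. For $x\in P$ we have $\Lambda|r-r'|\le h$ and $|u-u'|\le2h$. Therefore, on $Z$,
\begin{equation}\label{far}
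|\ip{y}{x}-b|=\frac{|\ip{y}{u}-br|}{r}\ge|t'|-3,\qquad\text{and so}\qquad\omega(t')\le4\,\omega(\ip{y}{x}-b).
\end{equation}
By \eqref{psi}, there is $K$ with $|\psi'|\le K\omega^{-2}$ and $|\psi|\le K\omega^{-1}$. Thus $P1$ holds with $U_P=\{0\}$, $e_x=g_x$ and $H_P=4K/\omega(t')$.

Let $\kappa(t)=K/\omega(t)$ for $t\ge0$ and $\kappa(t)=-K/\omega(t)$ for $t<0$. Then
\begin{equation}\label{kappa}
|\psi(t_1)-\psi(t_2)|\le|\kappa(t_1)-\kappa(t_2)|.
\end{equation}
Indeed, we integrate the bound for $\psi'$ if $\kappa(t_1),\kappa(t_2)$ have the same sign, and use the bound for $\psi$ otherwise. By \eqref{far}, the functions $\kappa(\ip{y}{x}-b)$, $x\in P$, are bounded by $H_P$. Their subgraphs are given by a fixed Boolean combination of polynomial inequalities of degree at most two, so the VC dimension is bounded in terms of $n$. Cover these functions by (F3) with $\eta=2^{-l-1}$, and choose one of them in each ball that contains any. By \eqref{kappa}, the corresponding $g_x$ are centers as required in $P2$.

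We also have $\nu\{|t'|\le T\}\le ChT$ for all $T>0$. If $\Lambda r'\ge1/5$, this follows by integrating in $b$. If $\Lambda r'<1/5$, then $|u'|>4/5$ and $|br'|\le|u'|/4$, so it follows from \eqref{slab}. Hence
\[
\int\omega(t')^{-2}d\nu=\int_0^\infty2(1+T)^{-3}\nu\{|t'|\le T\}\,dT\le Ch,
\]
which is $P3$.

\emph{Near points: $\Lambda+|x|<1/h$.} For each $R\in\{\Lambda,2\Lambda,4\Lambda,\ldots\}$ with $R<1/h$, consider the zone $R\le\Lambda+|x|<2R$ and put $\delta=(Rh)^{1/3}/4$. We cover the zone by sets
\[
P=\{x'+\delta(v+\tau x'/\Lambda):|v|\le1,\ |\tau|\le1\},
\]
with $x'$ in the zone. If $R=\Lambda$, then $C(\Lambda/\delta)^n$ sets suffice. If $R\ge2\Lambda$, the zone lies in $R/2\le|x|<2R$. A point $x$ of the zone then belongs to $P$ whenever $|x|$ and $|x'|$ differ by at most $\delta R/(2\Lambda)$ and their directions differ by at most $\delta/(2R)$. In both cases the number of sets needed is at most
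\[
C\Lambda R^{n-1}\delta^{-n}\le C\Lambda h^{1-n}(Rh)^{2n/3-1}.
\]
Since $n\ge2$, the sum over all zones is at most $C\Lambda h^{1-n}$.

Fix $P$, and write $t=\ip{y}{x'}-b$ and $J_t=[t-2\delta\omega(t),t+2\delta\omega(t)]$. Because $|\ip{y}{x'}|/\Lambda\le\omega(t)$ on $Z$, for all $v$ and $\tau$ we have
\begin{equation}\label{shift}
|\ip{y}{\delta(v+\tau x'/\Lambda)}|\le\delta(|v|+|\tau|)\,\omega(t).
\end{equation}
Let $U_P$ be spanned by $\psi(t)$ and the products of $\psi'(t)$ with the $n$ coordinates of $y$. Put
\[
\ell_x=\psi(t)+\psi'(t)\ip{y}{x-x'},\qquad
e_x=\int_0^{\ip{y}{x-x'}}\big(\psi'(t+z)-\psi'(t)\big)\,dz,\qquad
H_P=2\delta\,\omega(t)\,\beta(J_t).
\]
By \eqref{shift}, the integrand is bounded by $\beta(J_t)$, which gives $P1$. In the same way, two points with parameters $(v,\tau)$ and $(\tilde v,\tilde\tau)$ satisfy $|e_x-e_{\tilde x}|\le(|v-\tilde v|+|\tau-\tilde\tau|)H_P$. So nets in the parameters give $P2$.

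Under $\nu$, the variable $t$ has the density $p(t)=\sigma\{|\ip{y}{x'}-t|\le\Lambda\}/(2\Lambda)$. We claim that $p(t)\le C\omega(t)/R$. If $R=\Lambda$ or $|t|>R/8$, this follows from $p\le1/(2\Lambda)$. In the remaining case $|x'|\ge R/2$ and $|t|\le|x'|/4$, so it follows from \eqref{slab}. Since $\delta\le1/4$, the relation $z\in J_t$ implies $\omega(t)\le2\omega(z)$ and $|t-z|\le4\delta\omega(z)$. Using $\beta(J_t)^2\le\beta(\RR)\beta(J_t)$, Fubini's theorem and \eqref{psi}, we obtain
\[
\int H_P^2\,d\nu\le\frac{C\delta^2}R\int\omega(t)^3\beta(J_t)\,dt\le\frac{C\delta^3}R\int\omega^4\,d\beta\le Ch.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sparse}]
We may assume $\rho\ge0$ and $\rho\neq0$, by giving half of the neurons to each of the positive and negative parts. Put $m=\|\rho\|_1$, $A=\|\rho\|_\infty$ and $d\mu=\rho\,d\sigma\,db$, so that $\mu\le2A\Lambda\nu$. If $Q$ consists of $M$ atoms, then $x\mapsto\int g_x\,dQ$ is a network with $3M$ neurons. Write
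\[
d(Q,Q')=\sup_{x\in\RR^n}\Big|\int g_x\,d(Q-Q')\Big|.
\]

(a) For every $j\ge0$, fix a covering of level $j$ from Lemma \ref{cover}, with $h=2^{-j}$. Let $W_j$ be spanned by the constant $1$ and by all $U_P$ and $H_P^2$ of the levels $0,\ldots,j$. For a suitable constant $C_1$, the number
\[
M_j=\lceil C_1\Lambda\rceil\,2^{j(n-1)}
\]
bounds both $\dim W_j$ and the number of sets of level $j$. If a positive measure $Q$ agrees with $\mu$ on $W_j$, then it has mass $m$, and by $P3$ each set $P$ of level $j$ satisfies
\begin{equation}\label{kept}
\|H_P\|_Q^2=\int H_P^2\,d\mu\le CA\Lambda2^{-j}.
\end{equation}

Take a large integer $k$. By (F2), some $Q_k$ with at most $M_k$ atoms agrees with $\mu$ on $W_k$. By $P1$, \eqref{kept} and the Cauchy--Schwarz inequality,
\begin{equation}\label{start}
d(\mu,Q_k)\le\max_P\int H_P\,d(\mu+Q_k)\le C(mA\Lambda2^{-k})^{1/2}.
\end{equation}

Now suppose that $Q$ has $M\ge64M_j$ atoms and agrees with $\mu$ on $W_j$. By $P1$, $P2$ and \eqref{kept}, Lemma \ref{thin} applies to $W_j$ and the family of all $e_x$ of level $j$. The resulting $Q'$ has at most $7M/8$ atoms and still agrees with $\mu$ on $W_j$. Since $\ell_x\in W_j$,
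\[
d(Q,Q')\le C\big(A\Lambda2^{-j}\cdot m/M_j\big)^{1/2}\le C\sqrt{mA}\,2^{-jn/2}.
\]
A number of such steps depending only on $n$ reduces at most $64M_{j+1}$ atoms to at most $64M_j$ atoms. The spaces $W_j$ are nested, so we can start from $Q_k$ and descend through the levels $k-1,\ldots,j$. We reach a measure $Q_j$ with at most $64M_j$ atoms. The errors form a geometric series, and for large $k$ the term \eqref{start} is negligible. Hence
\[
d(\mu,Q_j)\le C\sqrt{mA}\,2^{-jn/2}.
\]
If $N\ge192M_0$, take the largest $j$ with $192M_j\le N$. Then $2^{-jn/2}\le C(\Lambda/(N+1))^\alpha$, as required. If $N<192M_0$, the zero network suffices, because $\|\TT\rho\|_\infty\le\min\{m\|\psi\|_\infty,A\|\psi\|_1\}\le C\sqrt{mA}$.

(b) The sets $D_x=\{(y,b,t):\ip{y}{x}>b+t\}$, $x\in\RR^n$, form a class of VC dimension at most $n$. We have $g_x=\int I_{D_x}\psi'(t)\,dt$, and therefore
\[
\|g_x-g_{\tilde x}\|_Q^2\le\|\psi'\|_1\iint|I_{D_x}-I_{D_{\tilde x}}|\,|\psi'(t)|\,dt\,dQ.
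\]
By (F3), for every $Q$ of mass $m$ and $0<\eta<1$, the family $\{g_x\}$ has an $\eta\sqrt m$-net in $L^2(Q)$ with at most $C_2\eta^{-2n}$ members.

Let $Q$ have $M$ atoms, with $M$ larger than a suitable constant. Choose $\eta$ by $C_2\eta^{-2n}=M/128$, and let $W$ be spanned by $1$ and this net. Let $\mathcal R$ consist of the orthogonal projections of the $g_x$ onto $W^\perp$ in $L^2(Q)$. Projections do not increase distances, so Lemma \ref{thin} applies with $\epsilon=\eta\sqrt m$ and $V=2n$. It preserves the mass and gives $d(Q,Q')\le CmM^{-(n+1)/(2n)}$. Start from \eqref{start} with large $k$, and repeat until at most $N/3$ atoms remain. The errors are bounded by a geometric series, which proves (b) for large $N$. For bounded $N$ the zero network suffices.
\end{proof}

\subsection{Targets with a single frequency scale}
Fix a real function $\vartheta\in C_c^\infty((1/2,2))$ with $\sum_{j\in\mathbb Z}\vartheta(2^{-j}t)=1$ for $t>0$. For $f\in L^1(\RR^n)$, define $f_j$ by $\widehat{f_j}(\xi)=\vartheta(2^{-j}|\xi|)\widehat f(\xi)$. If $f$ is continuous and compactly supported, then $f=\sum_jf_j$ uniformly.

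\begin{lemma}\label{band}
Let $s>0$, and let $f$ be supported in the unit ball, with
\begin{equation}\label{tail}
\|f\|_1\le1,\qquad\int_{|\xi|\ge2^{j-1}}|\widehat f(\xi)|^2\,d\xi\le2^{-2js}\quad(j\ge0).
\end{equation}
For $j<0$ we have $\|f_j\|_*\le C2^{jn}$. For $j\ge0$ and each integer $L\ge1$, we can write $f_j=f_j^{\flat}+f_j^{\sharp}$ with
\[
\|f_j^{\flat}\|_*\le CL^22^{j(n\alpha-s)},\qquad E_{2^{jn}}(f_j^{\sharp})\le C2^{-js-L}.
\]
Moreover, $f_j^{\sharp}=0$ if $L\ge C(j+1)$.
\end{lemma}
\begin{proof}
We use a ridgelet representation (compare \cite{Candes}). Let $c_n$ be half the area of $S^{n-1}$. Define a real Schwartz function $k$ by $\widehat k(\tau)=c_n\vartheta(|\tau|)|\tau|^{n-1}/\widehat\psi(\tau)$ for $1/2<|\tau|<2$, and $\widehat k=0$ elsewhere. In polar coordinates, the inverse Fourier transform of $\vartheta(|\xi|)$ is $\int(k*\psi)(\ip{y}{x})\,d\sigma(y)$. Convolving with $f$ gives
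\[
f_j(2^{-j}x)=\TT\rho_j(x),\qquad\rho_j(y,b)=2^{jn}\int f(z)\,k(b-2^j\ip{y}{z})\,dz.
\]
By dilation invariance, it suffices to treat $\TT\rho_j$. Put $\Lambda_j=2\max\{1,2^j\}$. Then $|\rho_j|\le C2^{jn}$ everywhere, and $|\rho_j|\le C2^{jn}|b|^{-n-s-2}$ for $|b|>\Lambda_j$.

For $\Lambda=2\Lambda_j,4\Lambda_j,\ldots$, Theorem \ref{sparse}(a) bounds the contribution of $\Lambda/2<|b|\le\Lambda$ to $\|\cdot\|_*$ by $C2^{jn}\Lambda^{-n-s}$. By Lemma \ref{sum}, the whole region $|b|>\Lambda_j$ contributes at most $C2^{jn}$ if $j<0$, and at most $C2^{-js}$ if $j\ge0$. For $j<0$, the region $|b|\le2$ also contributes at most $C2^{jn}$. This proves the first claim.

Let $j\ge0$. The Fourier transform of $\rho_j$ in $b$ is $2^{jn}\widehat k(\tau)\widehat f(2^j\tau y)$. By Plancherel's theorem and \eqref{tail},
\[
\|\rho_j\|_2\le CB,\qquad B=2^{j(n/2-s)}.
\]
Put $A=2^{-j/2}B$. In the region $|b|\le\Lambda_j$, split $\rho_j$ according to the conditions
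\[
|\rho_j|\le A,\qquad 2^{l-1}A<|\rho_j|\le2^lA\quad(1\le l\le L),\qquad|\rho_j|>2^LA.
\]
Each of the first $L+1$ pieces $\rho$ satisfies $\|\rho\|_1\|\rho\|_\infty\le CB^2$. Since $\alpha+n/2=n\alpha$, Theorem \ref{sparse}(a) gives $\|\TT\rho\|_*\le C2^{j(n\alpha-s)}$. These pieces and the region $|b|>\Lambda_j$ define $f_j^\flat$, and its bound follows from Lemma \ref{sum} because $1+\alpha\le2$.

The last piece defines $f_j^\sharp$. Its $L^1$ norm is at most $CB^2/(2^LA)=C2^{-L}2^{j((n+1)/2-s)}$, so Theorem \ref{sparse}(b) gives the stated bound. It vanishes as soon as $2^LA\ge C2^{jn}$.
\end{proof}

\subsection{Smooth targets}
\begin{theorem}\label{upper}
Let $\phi$ be admissible and $N\ge1$.
\begin{enumerate}
\item[\rm(i)] If $s>n\alpha$ and $f\in H^s(\RR^n)$ is supported in a ball of radius $1$, then $\|f\|_*\le C\|f\|_{H^s}$.
\item[\rm(ii)] If $f$ is a Schwartz function, then $E_N(f)\le C_fN^{-\alpha}$.
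\item[\rm(iii)] If $s\ne n\alpha$, then $E_N(f)\le CN^{-\min\{s/n,\alpha\}}$ for all $f\in\HH^s$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) As $s>n/2$, the function $f$ is continuous. After a translation and a normalization, \eqref{tail} holds. Lemma \ref{band} gives $\|f_j\|_*\le C2^{jn}$ for $j<0$, and $\|f_j\|_*\le C(j+1)^22^{-j(s-n\alpha)}$ for $j\ge0$. Now apply Lemma \ref{sum}.

(ii) Take a smooth partition of unity formed by lattice translates of one function supported in the unit ball. The $H^s$ norms of the resulting pieces of $f$ decay faster than any power of their distance from the origin. So (i) and Lemma \ref{sum} give $\|f\|_*<\infty$.

(iii) Let $f\in\HH^s$. All moments of the convolution kernel defining $f_j$ vanish, so Taylor's formula gives $\|f_j\|_2+\|f_j\|_\infty\le C2^{-js}$. Since $|\widehat f|^2\le2\sum_j|\widehat{f_j}|^2$ away from the origin, a fixed multiple of $f$ satisfies \eqref{tail}. For $s>n\alpha$ we conclude as in (i).

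Let $s<n\alpha$, and fix an integer $k\ge0$. Discarding the terms with $j>k$ costs $C2^{-ks}$. The sum of the terms with $j<0$ is approximated by $2^{kn}$ neurons within $C2^{-kn\alpha}\le C2^{-ks}$. For $0\le j\le k$, put $i=k-j$ and use Lemma \ref{band} with $L=\lceil(s+1)i\rceil+1$. Give $\lfloor2^{kn}/(i+1)^2\rfloor$ neurons to $f_j^\flat$ and $2^{jn}$ neurons to $f_j^\sharp$. The error for $f_j$ is at most
\[
C2^{-ks}\big((i+1)^42^{-i(n\alpha-s)}+2^{-i}\big),
\]
which is summable in $i$. In total, $C2^{kn}$ neurons give the error $C2^{-ks}$.
\end{proof}

\section{Inexpressivity}
In this section, we show that the exponent $\alpha$ cannot be improved for any nonzero square integrable target.

\subsection{Lower bounds for sums of ridge functions}
A sum of $N$ ridge functions is a measurable function $F(x)=\sum_{k=1}^NF_k(\ip{y_k}{x})$, where $y_k\in S^{n-1}$ and the $F_k$ are arbitrary. Every shallow network with $N$ neurons and a measurable activation function is of this form. Let $X$ be the union of the lines $\RR y_k$. The next lemma is the Fourier form of the obstruction in \cite{WQ}.

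\begin{lemma}\label{lines}
If $F\in L^p(\RR^n)+L^\infty(\RR^n)$ for some $p\ge1$, then $\widehat F$ is supported on $X$.
\end{lemma}
\begin{proof}
Let $\xi_0\notin X$, and choose $v_k\perp y_k$ with $\ip{v_k}{\xi_0}=1/2$. The difference operator with step $v_k$ annihilates the $k$th term of $F$, and these operators commute. Hence $\prod_k(e^{2\pi i\ip{v_k}{\xi}}-1)\,\widehat F=0$. The product does not vanish near $\xi_0$.
\end{proof}

We use the lemma as follows. Let $\widehat\theta\in C_c^\infty(\RR^n)$, and let $q$ be a finite complex measure with smooth Fourier transform such that $\widehat\theta\,(1-\widehat q)$ vanishes near $X$. Let $f\in L^p(\RR^n)$, $1\le p\le\infty$, with $\|f-F\|_\infty<\infty$. Then $F*(\theta-\theta*q)=0$, and so
\begin{equation}\label{test}
|(f*\theta)(0)|\le|(f*\theta*q)(0)|+\|f-F\|_\infty\|\theta\|_1(1+\|q\|_1),
\end{equation}
where $\|q\|_1$ is the total variation.

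\begin{theorem}\label{lower}
Let $2\le p\le n$, and let $f\in L^p(\RR^n)$ be nonzero. There is $c>0$, depending only on $f$ and $p$, such that every sum $F$ of $N\ge1$ ridge functions satisfies
\[
\|f-F\|_{L^\infty(\RR^n)}\ge cN^{-n/(2n-p)}.
\]
For $p=2$ the right side is $cN^{-\alpha}$.
\end{theorem}
\begin{proof}
In this proof, constants depend on $f$ and $p$. We may assume that the error is finite. Choose $\theta$ with $\widehat\theta\in C_c^\infty$ and $(f*\theta)(0)=1$, and let $\widehat\theta$ be supported in $|\xi|\le B$. Fix $\eta$ such that $\widehat\eta$ is smooth, is supported in the unit ball, and has integral $1$. For $R\ge1$, put
\[
U=\{\xi:|\xi|\le B+2,\ \operatorname{dist}(\xi,X)\le2/R\},\qquad q(x)=\eta(x/R)\int_Ue^{2\pi i\ip{x}{\xi}}\,d\xi.
\]
Then $\widehat q=I_U*(R^n\widehat\eta(R\,\cdot))$ equals $1$ wherever $|\xi|\le B+1$ and $\operatorname{dist}(\xi,X)\le1/R$. So \eqref{test} applies.

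We have $\lambda_n(U)\le CNR^{1-n}$. Let $2\le r\le\infty$, with conjugate exponent $r'$. H\"older's inequality and Plancherel's theorem give
\[
\|q\|_{r'}\le C\lambda_n(U)^{1/2}R^{n(1/2-1/r)}\le C(NR)^{1/2}R^{-n/r}.
\]
Using $r=p$ and $r=\infty$ in \eqref{test}, we get
\[
1\le C(NR)^{1/2}R^{-n/p}+C(NR)^{1/2}\|f-F\|_\infty.
\]
Take $R=KN^{p/(2n-p)}$. The first term equals $CK^{1/2-n/p}$, which is at most $1/2$ for a large constant $K$. Therefore $\|f-F\|_\infty\ge c(NR)^{-1/2}$, which is the claim.
\end{proof}

Without integrability we can still send $R$ to infinity. This is an averaged version of the limits along rays in \cite{WQ}.

\begin{proposition}\label{czero}
If $f\in C_0(\RR^n)$ is nonzero, then there is $c_f>0$ such that $\|f-F\|_\infty\ge c_f/N$ for every sum $F$ of $N\ge1$ ridge functions.
\end{proposition}
\begin{proof}
As $f$ is not a polynomial, there is $\theta$ with $\widehat\theta\in C_c^\infty(\RR^n\setminus\{0\})$ and $(f*\theta)(0)=1$. After merging terms, the lines $\RR y_k$ are distinct. Fix $\eta$ on $\RR^{n-1}$ such that $\widehat\eta\in C_c^\infty$ equals $1$ near $0$. Let $q_k$ be the measure on the hyperplane $y_k^\perp\cong\RR^{n-1}$ with density $R^{1-n}\eta(\cdot/R)$. Then $\widehat{q_k}$ equals $1$ near $\RR y_k$, and is supported in a tube of radius $C/R$ around this line. For large $R$ the tubes are disjoint near the support of $\widehat\theta$, so \eqref{test} applies to $q=\sum_kq_k$. Since $f*\theta\in C_0$, dominated convergence gives $(f*\theta*q)(0)\to0$ as $R\to\infty$. Hence $1\le\|f-F\|_\infty\|\theta\|_1(1+N\|\eta\|_1)$.
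\end{proof}

This order is attained in every dimension. In particular, for $n\ge3$ the bound $cN^{-\alpha}$ does not extend to all of $C_0$.

\begin{example}\label{curve}
Let $f(x)=\int_0^1G(x_1+x_2t+\cdots+x_nt^{n-1})\,dt$, so that $f(0)=1$. Along any sequence $x\to\infty$ with converging directions, the integrand tends to $0$ except at finitely many $t$. Hence $f\in C_0(\RR^n)$. For each $x$ the integrand has total variation at most $2(n-1)$. Its Riemann sum with $N$ equally spaced nodes is therefore a ReLU network with $3N$ neurons and uniform error at most $2(n-1)/N$.
\end{example}

\subsection{The exact order for neural networks}
Theorems \ref{upper} and \ref{lower} together give our main result.

\begin{theorem}\label{exact}
Let $n\ge2$, and let $\phi$ be admissible, for instance ReLU, LeakyReLU, ELU, Softplus, logistic or tanh. Let $f\ne0$ be a Schwartz function, or a compactly supported function in $H^s(\RR^n)$ with $s>n^2/(2n-2)$. There are positive constants $c_f,C_f$ such that
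\[
c_fN^{-n/(2n-2)}\le E_N(f)\le C_fN^{-n/(2n-2)}\qquad(N\ge1).
\]
\end{theorem}

For ReLU, the smoothness threshold $n\alpha=n^2/(2n-2)$ is sharp as well.

\begin{corollary}
For ReLU and every $s>0$,
\[
\lim_{N\to\infty}\frac{-\log\sup_{f\in\HH^s}E_N(f)}{\log N}=\min\Big\{\frac sn,\frac n{2n-2}\Big\}.
\]
\end{corollary}
\begin{proof}
The upper bound for the error is Theorem \ref{upper}(iii), applied with every smaller smoothness if $s=n\alpha$. Theorem \ref{lower} gives the lower bound $cN^{-\alpha}$. The remaining lower bound is a standard argument. The unit ball contains $cK^n$ disjoint balls of radius $1/K$, and every signed sum of smooth bumps of height $cK^{-s}$ on them lies in $\HH^s$. If all these sums are approximated within less than that height, then the signs of the networks shatter the centers. These signs have VC dimension $O(N\log N)$ \cite{BHLM}. Hence the supremum is at least $c(N\log N)^{-s/n}$ for $N\ge2$.
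\end{proof}

For $s\le n\alpha$, this determines the exponent, but not the exact order.

\subsection{Benefit of depth}
Wang and Qu \cite{WQ} exhibit a nonzero compactly supported ReLU network with two hidden layers and $O(n)$ neurons. By \cite{vN}, it is a uniform limit of shallow networks. By Theorem \ref{lower}, a shallow network needs at least $c\,\epsilon^{-2+2/n}$ neurons to come within a small distance $\epsilon$ of it, even if every neuron has its own activation function.

\section{ReLU networks with two hidden layers}
The saturation is caused by points far from the target. A very small second layer removes the error at those points.

\begin{proposition}
Let $f$ be continuous and supported in $[-1,1]^n$. Suppose that a shallow ReLU network $F$ with $N$ neurons satisfies $|f-F|\le\epsilon$ on this cube. Then a ReLU network with hidden layers of widths $N+2n$ and $2$ approximates $f$ within $2\epsilon$ on all of $\RR^n$.
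\end{proposition}
\begin{proof}
Let $K$ be a Lipschitz constant of $F$ for the $\ell^1$ norm, and put
\[
D(x)=K\sum_{i=1}^n\big(\relu(x_i-1)+\relu(-x_i-1)\big),\qquad
\widetilde F=\relu(F-\epsilon-D)-\relu(-F-\epsilon-D).
\]
On the cube, $D=0$ and so $|\widetilde F-F|\le\epsilon$. For $x$ outside the cube, let $x^*$ be the nearest point of the cube. Then $f(x^*)=0$, so $|F(x)|\le|F(x^*)|+D(x)\le\epsilon+D(x)$. Hence $\widetilde F(x)=0=f(x)$.
\end{proof}

By \cite[Corollary 1]{MSX}, shallow ReLU networks approximate each $f\in H^{(n+3)/2}$ uniformly on a ball with error $O(N^{-(n+3)/(2n)})$. So for every nonzero $f\in C_c^\infty(\RR^n)$, two hidden layers attain this rate on $\RR^n$, while one hidden layer has the exact order $N^{-\alpha}$. The difference of the exponents is $(2n-3)/(2n(n-1))$, which is positive for all $n\ge2$.

\end{document}
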